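\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\step}[2]{\par\medskip\noindent\emph{\textbf{Step #1.} #2}\par\smallskip}

\begin{document}

\title[Compactly supported solutions of fifth-order KP]{Compactly supported solutions of the fifth-order KP equation on the cylinder and the geometry of unique continuation}
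\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that unique continuation across horizontal lines fails for the nonlinear fifth-order Kadomtsev--Petviashvili equation, of type I or II, on $\T_x\times\R_y$ and on $\T^2$. Given $T,\delta>0$, every sufficiently small smooth datum with zero $x$-mean and support in a strip $a\le y\le b$ can be modified in two adjacent layers so that the solution, which is smooth and unforced, vanishes outside $a-\delta\le y\le b+\delta$ for $|t|\le T$. We deduce that, on a bounded time interval, an open set is a uniqueness set for smooth solutions if and only if its projection on the $y$-axis is dense. For the linearized equation every nonempty open set is a uniqueness set. Confinement cannot last forever if $\partial_x^2u$ stays bounded, and for the third-order KP-II equation it is impossible in strips that are thin compared with $T$. The construction cancels the outgoing radiation by an infinite sequence of exact resonant interactions between high-frequency waves.
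\end{abstract}

\maketitle

\section{Introduction}
This paper is about the support of solutions of the fifth-order Kadomtsev--Petviashvili (KP5) equation
\begin{equation}\label{KP5}
\partial_tu+\beta\,\partial_x^5u+u\,\partial_xu+\gamma\,\partial_x^{-1}\partial_y^2u=0
\end{equation}
on the cylinder $\Omega=\T_x\times\R_y$, where $\T=\R/2\pi\Z$. We allow any $\beta\in\R\setminus\{0\}$ and $\gamma=\pm1$, so the KP-I and KP-II cases are both included. Solutions are real and satisfy
\begin{equation}\label{mean}
\int_\T u(t,x,y)\,dx=0,
\end{equation}
and $\partial_x^{-1}$ divides the $k$-th Fourier coefficient in $x$ by $ik$.

\subsection{Background and motivation}
A solution of a dispersive equation is not expected to keep a compact support during an interval of time. Saut and Scheurer \cite{SS} proved results of this kind with Carleman estimates, and Bourgain \cite{Bo} with complex analysis. For the third-order KP equations on $\R^2$, compactly supported smooth solutions were excluded by Panthee \cite{Pa} and by Esfahani and Pastor \cite{EP}.

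Control theory needs a more precise statement: a solution that vanishes in the observed region must vanish everywhere. For KP equations the two directions play different roles. Rivas and Sun \cite{RS} and Sun \cite{Su} showed that the linear third-order equations on $\T^2$ are exactly controllable from vertical strips and not from horizontal ones. The obstruction is only quantitative, since a linear solution that vanishes in a horizontal strip is zero. Capistrano-Filho and Nascimento \cite{CN} studied unique continuation from vertical strips for the linear part of \eqref{KP5}. They asked what happens on $\T^2$, and whether the distinction between vertical and horizontal regions survives at fifth order \cite[\S7.2]{CN}.

We settle the unique continuation side of this question for smooth solutions of the nonlinear equation. The nonlinearity turns the quantitative obstruction into an exact one, even for arbitrarily small solutions.

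Counterexamples to unique continuation are classical when one may choose the equation. Alinhac and Baouendi \cite{AB} construct smooth potentials, and M\'etivier \cite{Me} constructs analytic nonlinear equations for which Holmgren's theorem fails. See Laurent and Loyola \cite{LL} for positive results on semilinear equations and an account of the problem. For \eqref{KP5} itself, Radu \cite{Ra} recently built singular solutions with compact support in time, which lie in $C_tL^p$ for $p<2$. We know of no earlier smooth counterexample for an equation of KP type.

\subsection{Analytical framework}
Let $H_0^\infty$ be the space of real functions in $\bigcap_sH^s(\Omega)$ with zero $x$-mean. A \emph{smooth solution} on a time interval $I$ is a solution in $C(I;H_0^\infty)$. It then belongs to $C^\infty(I;H_0^\infty)$. We use the same terminology on $\T^2$. An open set $\omega$ is a \emph{uniqueness set in time $T$} if zero is the only smooth solution on $[0,T]$ that vanishes on $(0,T)\times\omega$.

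\subsection{Main results}
The first theorem says that small data can be confined by arbitrarily thin layers, which are themselves part of the solution.

\begin{theorem}\label{thm:main}
Let $T,\delta>0$ and $s\in\mathbb N$. There are $R\in\mathbb N$ and $\rho>0$ with the following property. If $\phi\in H_0^\infty$ is supported in $\T\times[a,b]$ and $\|\phi\|_{H^R}\le\rho$, then \eqref{KP5} has a smooth solution $u$ on $[-T,T]$ such that
\[
u(0)=\phi\ \text{ on }\T\times[a,b],\qquad \|u(0)-\phi\|_{H^s}\le\delta,
\]
and
\[
\operatorname{supp}u(t)\subset\T\times[a-\delta,b+\delta]\qquad\text{for all }|t|\le T.
\]
\end{theorem}

Together with a Carleman estimate of classical type, this determines all uniqueness sets.

\begin{theorem}\label{thm:geom}
Let $T>0$ and let $\omega$ be a nonempty open subset of $\Omega$ or of $\T^2$. Then $\omega$ is a uniqueness set in time $T$ for \eqref{KP5} if and only if its projection on the $y$-axis is dense. For the equation without the term $u\,\partial_xu$, it is always a uniqueness set.
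\end{theorem}

The next two results show that the bounded time interval and the order of the dispersion both matter.

\begin{proposition}\label{prop:infinite}
Let $u$ be a smooth solution of \eqref{KP5} on $[0,\infty)$ with $\partial_x^2u$ bounded. Assume either that the domain is $\Omega$ and $u(t)$ is supported in a fixed compact set, or that the domain is $\T^2$ and $u$ vanishes on $(0,\infty)\times\omega$ for a nonempty open set $\omega$. Then $u=0$.
\end{proposition}

\begin{proposition}\label{prop:third}
Let $v$ be a smooth solution on $[-T,T]\times\Omega$ of the third-order KP-II equation
\[
\partial_tv+\partial_x^3v+6v\,\partial_xv+3\,\partial_x^{-1}\partial_y^2v=0 .
\]
If $v$ is supported in $\{0\le y\le W\}$ and $W\le15T$, then $v=0$.
\end{proposition}

\begin{remark}\leavevmode
\begin{itemize}
\item[a.] Suppose that $\omega$ misses a horizontal strip. By Theorem \ref{thm:main}, for each $T$ there are nonzero solutions, arbitrarily small in any given $H^s$, that are invisible from $\omega$ up to time $T$. So the nonlinear equation satisfies no observability inequality from $\omega$, even a logarithmic one or one with loss of derivatives. A feedback that vanishes whenever $u|_\omega=0$ does not act on these solutions during that time.
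\item[b.] The smallness required in Theorem \ref{thm:main} depends on $T$, $\delta$, $s$ and $\beta$. We make no claim about the confinement of large data.
\end{itemize}
\end{remark}

\subsection{Heuristics and novelties of the work}
A wave of frequency $(k,\eta)$ moves in $y$ with speed $2|\eta/k|$. So the radiation that leaves the strip has low $x$-frequency, while waves of high $x$-frequency placed next to the strip stay there. We make the latter interact so that they emit the opposite of the radiation. What is left is much smaller, and it is cancelled in a thinner layer further out. Three points make this possible.

\begin{itemize}
\item \textbf{Exact resonances.} The added waves must be almost at rest in $y$, so the three-wave resonances of KP-I are of no use. To reach the frequency $(k,\nu)$ in $(x,t)$ we need large integers with $\sum K_j=k$ and $\sum K_j^5=\nu$. We find them, with $196$ summands, close to a fixed ray. The tool is a difference identity of the kind used in the easier Waring problem \cite{Wr}.
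\item \textbf{A nonzero coupling.} The strength of the interaction is a sum over trees with terms of both signs. For integrable equations such sums typically vanish at resonance \cite{ZS}. We show that ours does not by following its poles at complex frequencies. Factorization at poles and the low-frequency formula \eqref{soft} are ideas from the theory of scattering amplitudes; compare \cite{We}.
\item \textbf{Arbitrary time.} Integer resonances only produce forces with a fixed period in $t$. One more wave, with a suitable transverse frequency, removes this restriction.
\end{itemize}

Correcting an error by products of oscillations goes back to Nash \cite{Na}. Using the nonlinearity to generate missing forces is the idea of Agrachev and Sarychev \cite{AS}. We borrow the setting of \cite{CN} but use none of its results.

\subsection{Outline}
Section \ref{sec:prelim} collects the linear and bilinear estimates. Section \ref{sec:alg} constructs the resonances. In Section \ref{sec:abs} they are used to solve the forced equation approximately with control of the support, and Section \ref{sec:iter} iterates this to prove Theorem \ref{thm:main}. The other results are proved in Section \ref{sec:ucp}. Section \ref{sec:final} lists open questions.

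\section{Preliminaries: spaces, flow and local solvability}\label{sec:prelim}
The substitution $u=\beta v(|\beta|t,(\operatorname{sgn}\beta)x,|\beta|^{1/2}y)$ replaces $(\beta,\gamma)$ by $(1,\gamma\operatorname{sgn}\beta)$. So we assume $\beta=1$ and put
\[
P=\partial_t+\partial_x^5+\gamma\,\partial_x^{-1}\partial_y^2,\qquad \varpi_k(\eta)=k^5+\gamma\eta^2/k .
\]
We fix $I=[-T,T]$, and all constants may depend on $T$. For $E\subset\R$ we write $E_r=\{y:\operatorname{dist}(y,E)\le r\}$. A function is \emph{supported in $E$} if its support lies in $\{y\in E\}$.

\subsection{Function spaces}
For $f=\sum_{k\ne0}f_k(y)e^{ikx}$ let $\|f\|_H^2=\sum k^6\|f_k\|^2_{L^2(\R)}$. For a function of $(t,y)$ let
\[
\|f\|_{k,b}=\|\langle\tau+\varpi_k(\eta)\rangle^b\widehat f(\tau,\eta)\|_{L^2}.
\]
Let $\cX$ and $\cY$ be the spaces of restrictions to $I$ for the norm $(\sum_{k\neq0} k^6\|u_k\|_{k,b}^2)^{1/2}$, with $b=3/5$ and $b=-2/5$ respectively. It is standard \cite[\S2.6]{Ta} that $\cX\subset C(I;H)$, that $L^2(I;H)\subset\cY$, and that
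\begin{equation}\label{linear}
\|u\|_\cX\lesssim\|u(0)\|_H+\|Pu\|_\cY .
\end{equation}
Estimates like the next one are due to Saut and Tzvetkov \cite{ST}. We prove the version that we need.

\begin{lemma}\label{lem:bil}
$\|\partial_x(uv)\|_\cY\lesssim\|u\|_\cX\|v\|_\cX$.
\end{lemma}

\begin{proof}
By the Young and Cauchy--Schwarz inequalities in $k$, it suffices to show that
\begin{equation}\label{modes}
\|fg\|_{k,-2/5}\lesssim k_1^2|k_2|^{-1}\|f\|_{k_1,3/5}\|g\|_{k_2,3/5}
\end{equation}
for $0<|k_1|\le|k_2|$ and $k=k_1+k_2\ne0$. We may assume $\widehat f,\widehat g\ge0$. The $L^6$ Strichartz estimate for the Schr\"odinger equation on $\R$, rescaled in time and interpolated with Plancherel's identity, gives $\|f\|_{L^4}\lesssim|k|^{1/8}\|f\|_{k,2/5}$. This proves \eqref{modes} when $|k_2|\le2|k_1|$.

Otherwise $|k|\sim|k_2|$. With $V=\eta_1/k_1-\eta_2/k_2$ we have
\[
\varpi_k(\eta_1+\eta_2)-\varpi_{k_1}(\eta_1)-\varpi_{k_2}(\eta_2)
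=\frac{k_1k_2}{k}\bigl(5k^2(k_1^2+k_1k_2+k_2^2)-\gamma V^2\bigr).
\]
Where $|V|\le k^2$, one of the three modulations is therefore $\gtrsim k_2^4$. We argue by duality and put that factor in $L^2$ and the other two in $L^4$. This gives the constant $|k_2|^{1/4-8/5}\le|k_2|^{-1}$. Where $|V|>k^2$, the Cauchy--Schwarz inequality bounds the product in $L^2$ with a constant whose square is at most
\[
C\sup_{\tau,\eta}\int_{|V|>k^2}\langle\tau+\varpi_{k_1}(\eta_1)+\varpi_{k_2}(\eta-\eta_1)\rangle^{-6/5}d\eta_1\lesssim k^{-2},
\]
because the quadratic polynomial in the bracket has derivative $2\gamma V$.
\end{proof}

\subsection{The flow near the origin}

\begin{proposition}\label{prop:flow}
There are $c_0,\rho_0>0$ and a Lipschitz solution map $\cS$ for \eqref{KP5}, from $\{\|\phi\|_H\le\rho_0\}$ to $\{\|u\|_\cX\le c_0/2\}$, with $\cS0=0$. If $\phi\in H_0^\infty$, then $u=\cS\phi$ is a smooth solution and the following hold.
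\begin{itemize}
\item[(i)] $\|\partial_yu\|_\cX\lesssim\|\partial_y\phi\|_H$. If $\|\partial_y^r\phi\|_H\le A\lambda^r$ for $1\le r\le R$, then $\|\partial_y^Ru\|_\cX\le C(A,R)\lambda^R$.
\item[(ii)] If $U(0)=\phi$ and $\|U\|_\cX\le c_0$, then $\|U-u\|_\cX\lesssim\|PU+U\partial_xU\|_\cY$.
\item[(iii)] If $\theta(y)$ is bounded with all its derivatives and $\theta\phi=0$, then $\|\theta u\|_\cX\lesssim\|[P,\theta]u\|_{L^2(I;H)}$, uniformly in $\theta$.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{linear}, Lemma \ref{lem:bil} and the implicit function theorem, $\cS$ is real analytic near $0$. On a small ball each of its derivatives is bounded. Since $\cS$ commutes with translations in $(x,y)$, the chain rule gives smoothness and (i). For (ii) and (iii), apply \eqref{linear} to
\begin{align*}
P(U-u)&=PU+U\partial_xU-\tfrac12\partial_x\bigl((U+u)(U-u)\bigr),\\
P(\theta u)&=[P,\theta]u-\tfrac12\partial_x(u\cdot\theta u).
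\end{align*}
The last terms are absorbed by Lemma \ref{lem:bil} if $c_0$ is small.
\end{proof}

\subsection{Solving the linear equation with control of the support}
From now on $\mu$ is a large parameter, on which constants never depend, and
\[
d=\mu^{-1/4}.
\]
A \emph{cut-off} is a function $\chi(y)\in[0,1]$ with $|\chi^{(r)}|\le C_rd^{-r}$ for all $r$. For $B>0$ and $\mu^2\le\tau\le\mu^3$ we write $a=\cO_\tau(B)$ if
\[
\sup_{t\in I}\|\partial_t^l\partial_y^ra(t,\cdot)\|_{L^2(\R)}\le C_{l,r}B\,\tau^l\mu^r\qquad\text{for all }l,r\ge0 .
\]
We omit the index when $\tau=\mu^3$. A factor $\mu^{-\infty}$ means that the bound holds with every negative power of $\mu$. By Sobolev's inequality, $\cO_\tau(B)\cO_\tau(B')=\cO_\tau(\mu BB')$.

For $k\ne0$ and $\nu\in\R$ we have $P(ae^{i(kx-\nu t)})=(L_{k,\nu}a)e^{i(kx-\nu t)}$, where
\[
L_{k,\nu}=\partial_t-iD-i\gamma k^{-1}\partial_y^2,\qquad D=\nu-k^5 .
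\]
This operator can be inverted almost locally in $y$ if $D$ or $k$ is large.

\begin{lemma}\label{lem:local}
Fix $c>0$ and an integer $j_0\geq1$. Let $E$ be closed, let $b=\cO_\tau(B)$ be supported in $E$, and write $L=L_{k,\nu}$.
\begin{itemize}
\item[(a)] Suppose that $|D|\ge\tau$. The differential operators
\[
\mathcal N=(iD)^{-1}(\partial_t-i\gamma k^{-1}\partial_y^2),\qquad \mathcal R=iD^{-1}\sum_{0\le j<j_0}\mathcal N^j
\]
satisfy $L\mathcal R=\mathcal RL=1-\mathcal N^{j_0}$ and $\mathcal N^jb=\cO_\tau(B(\tau/|D|)^j)$.
\item[(b)] Suppose that $|k|\ge\mu^{3/2}$ and $|D|\le\tau$, and let $a^0(y)=\cO_\tau(B)$ be supported in $E$. There is $a=\cO_\tau(B)$ supported in $E_{cd}$ with $a(0)=a^0$ and $La=b+\cO_\tau(B\mu^{-\infty})$. It differs from the exact solution by $\cO_\tau(B\mu^{-\infty})$.
\item[(c)] Let $F\in C^\infty(I;H_0^\infty)$ be supported in $E$, have only modes $|k|\ge\mu^{3/2}$, and satisfy $\|\partial_y^rF\|_{L^\infty H}\le C_rB\mu^r$ for all $r$. There is $w\in C^\infty(I;H_0^\infty)$ supported in $E_{cd}$ with $w(0)=0$ and $\|Pw-F\|_{L^\infty H}\lesssim B\mu^{-\infty}$.
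\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $L=-iD(1-\mathcal N)$ and $\mu^2\le\tau$.

For (b), let $\tilde a$ be the exact solution. The group is unitary and commutes with $\partial_y$, and time derivatives are given by the equation. Hence $\tilde a=\cO_\tau(B)$. Take any finite number of cut-offs $\theta_1,\theta_2,\dots$ that vanish on $E$ and equal $1$ outside $E_{cd/2}$, with $\theta_j=1$ near $\operatorname{supp}\theta_{j+1}$. With $\theta_0=1$,
\[
L(\theta_{j+1}\tilde a)=-i\gamma k^{-1}(2\theta_{j+1}'\partial_y+\theta_{j+1}'')(\theta_j\tilde a),\qquad\theta_{j+1}\tilde a(0)=0 .
\]
Each step gains $\mu/(|k|d)\le\mu^{-1/4}$, so $\theta_j\tilde a=\cO_\tau(B\mu^{-j/4})$. We take $a=\chi\tilde a$, where the cut-off $\chi$ equals $1$ on $E_{cd/2}$ and is supported in $E_{cd}$. The same argument in $H$, without time derivatives, proves (c).
\end{proof}

\section{Algebraic theory: Resonances}\label{sec:alg}

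\subsection{Tree sums}
Let $\xi=(\xi_j)_{j\in J}$ be a finite list of complex numbers. For $S\subset J$ put
\[
k_S=\sum_{j\in S}\xi_j,\qquad\nu_S=\sum_{j\in S}\xi_j^5,\qquad D_S=\nu_S-k_S^5,\qquad g_S=k_S/D_S .
\]
A \emph{tree} on $J$ is a maximal family of subsets $S$ with $2\le|S|<|J|$, any two of which are nested or disjoint. It has $|J|-2$ members and describes one way of merging the elements of $J$ two at a time. When the denominators do not vanish, we define
\[
\cA(\xi)=\sum_{\mathcal T\text{ tree on }J}\ \prod_{S\in\mathcal T}g_S .
\]

A list with $|J|\ge4$ is \emph{resonant} if $k_J=\nu_J=0$. Then $D_{S^c}=-D_S$ and $g_{S^c}=g_S$. It is \emph{regular} if, in addition, $D_S\ne0$ for $2\le|S|\le|J|-2$. In that case
\[
\cM(\xi)=\cA(\xi_{J\setminus\{j\}})
\]
does not depend on $j$. Indeed, it is the sum over unrooted trivalent trees with leaves $J$ of the product of the $g_S$, taken over the partitions $\{S,S^c\}$ cut out by the inner edges.

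With $\Theta=a^2+b^2+c^2+ab+bc+ca$ we have the identities
\begin{align}
(a+b)^5-a^5-b^5&=5ab(a+b)(a^2+ab+b^2),\label{id2}\\
(a+b+c)^5-a^5-b^5-c^5&=5(a+b)(b+c)(c+a)\,\Theta,\label{id3}\\
ab(a^2+ab+b^2)-ac(a^2+ac+c^2)&=a(b-c)\,\Theta.\label{id4}
\end{align}
If $\Theta=0$ and $D_S\neq0$ for the three pairs $S$, then \eqref{id2} and \eqref{id4} show that the three terms of $\cA(a,b,c)$ are equal. Thus
\begin{equation}\label{four}
\cA(a,b,c)=-\frac{3}{5ab(a^2+ab+b^2)}\ne0 .
\end{equation}

\subsection{Resonances with prescribed entries}
Call a list \emph{free} if its entries are distinct and nonzero and $D_S\ne0$ whenever $|S|\ge2$.

\begin{lemma}\label{lem:complete}
For every free list $(G_1,\dots,G_m)$ there is $z\in\C^{m+4}$ such that $(G,z)$ is regular resonant, $\cM(G,z)\ne0$, and $z_1^4,z_2^4,z_3^4$ are distinct.
\end{lemma}

\begin{proof}
For $m=0$ take $z=(7+5i,-1-5i,1-5i,-7+5i)$. The first three entries satisfy $\Theta=0$. Their pairwise sums are nonzero, and $ab(a^2+ab+b^2)=1924$ for each pair. Their fourth powers are distinct. The claim follows from \eqref{id2}, \eqref{id3} and \eqref{four}.

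For the induction we use the following observation. If an entry $\zeta$ is added to $S$, the new value of $D$ is
\begin{equation}\label{poly}
\nu_S+\zeta^5-(k_S+\zeta)^5 .
\end{equation}
This polynomial in $\zeta$ vanishes identically only if $k_S=\nu_S=0$, which never happens for a nonempty subset of a free list. In particular, a free list stays free when we add a number that is transcendental over the field it generates.

\step{1}{Splitting one entry into three.}
Let $z_1,\dots,z_{m+3}$ be given by the lemma for $(G_1,\dots,G_{m-1})$. Since $z_1^4\ne z_2^4$, any small change of the other entries can be compensated by $z_1,z_2$ so that the list stays resonant. All the other properties are open. So we may assume that $z_4,\dots,z_{m+3}$ are algebraically independent over $\mathbb Q(G_1,\dots,G_m)$. Then $\Gamma=(G_1,\dots,G_m,z_4,\dots,z_{m+2})$ is free.

Put $w=z_{m+3}$ and choose $\zeta,\zeta'$ with
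\[
G_m+\zeta+\zeta'=w,\qquad G_m^2+\zeta^2+\zeta'^2+w^2=0 .
\]
The triple $B=\{G_m,\zeta,\zeta'\}$ satisfies $\Theta=0$, so $\nu_B=w^5$ by \eqref{id3}. Replacing $w$ by $B$ therefore gives a resonant list $\xi$ of the required length.

\step{2}{Making $B$ the only degeneracy.}
The number $w$ is algebraic over $\mathbb Q(\Gamma,\zeta)$, so $\zeta$ is transcendental over $\mathbb Q(\Gamma)$. The same holds for $\zeta'$. Hence $(\Gamma,\zeta)$ and $(\Gamma,\zeta')$ are free. For $S\subset\Gamma$,
\[
D_{S\cup\{\zeta,\zeta'\}}=\nu_S-G_m^5+w^5-(k_S-G_m+w)^5 .
\]
As $w$ is transcendental, this vanishes only if $k_S=G_m$ and $\nu_S=G_m^5$. Since $\Gamma$ is free, this forces $S=\{G_m\}$. So $B$ is the only subset of $\Gamma'=(\Gamma,\zeta,\zeta')$ with at least two elements and $D=0$. Since $k_B=w\ne0$, no nonempty subset of $\Gamma'$ has $k_S=\nu_S=0$.

Now move $(z_1,z_2,z_3)$ slightly along the curve on which their sum and the sum of their fifth powers are constant. Each $z_i$ is a local coordinate on this curve, because the fourth powers are distinct. Up to taking complements, a subset of $\xi$ contains at most one of $z_1,z_2,z_3$. By \eqref{poly}, at a generic point of the curve, $B$ and $B^c$ are the only subsets that violate regularity.

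\step{3}{The pole.}
Finally, perturb $\zeta$ and compensate with $z_1,z_2$. By \eqref{poly}, $D_B$ becomes nonzero, so the list becomes regular. As the perturbation tends to zero,
\[
\cM(\xi)=g_B\,\cA(\xi_B)\,\cA(\xi_{B^c})+O(1).
\]
Here $g_B\to\infty$, and $\cA(\xi_B)$ has a nonzero limit by \eqref{four}. The limit of $\cA(\xi_{B^c})$ is the value of $\cM$ before the splitting, which is nonzero. Hence $\cM(\xi)\ne0$ for small perturbations.
\end{proof}

\subsection{A resonant ray}
We fix
\[
n=196,\qquad N=n+1 .
\]
On the space of $(c,h,z)\in\C^6\times\C^4\times\C^{100}$ with $\sum z_j=0$, let $\xi_1,\dots,\xi_n$ be the linear forms
\begin{equation}\label{forms}
\begin{gathered}
\xi_{i,\epsilon}=\epsilon_1\epsilon_2\epsilon_3\epsilon_4\,(c_i+\epsilon\cdot h)\qquad(0\le i\le5,\ \epsilon\in\{\pm1\}^4),\\
z_1,\dots,z_{100}.
\end{gathered}
\end{equation}
Only terms that are odd in every $h_l$ survive the summation over $\epsilon$. Thus
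\begin{equation}\label{waring}
\sum_\epsilon\xi_{i,\epsilon}=0,\qquad\sum_\epsilon\xi_{i,\epsilon}^5=q\,c_i,\qquad q=1920\,h_1h_2h_3h_4 .
\end{equation}
For $m\in\Z^n$ write $|m|=\sum|m_j|$ and $\nu(m)=\sum m_j\xi_j^5$, and let $\mathbf 1=(1,\dots,1)$.

\begin{lemma}\label{lem:ray}
There is an integer point $(c,h,z)$ with $q>0$ at which $\xi$ is resonant and:
\begin{itemize}
\item[(i)] $\nu(m)\ne0$ if $|m|\le N$ and $m\notin\{0,\pm\mathbf 1\}$; in particular every $\xi_j\ne0$;
\item[(ii)] $\xi$ is regular and $\cM(\xi)\ne0$;
\item[(iii)] $\sum_j\xi_j^{-3}\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
The list is resonant when $f=q\sum c_i+\sum z_j^5$ vanishes. This polynomial is irreducible, since it has degree one in $c_0$ with coprime coefficients. The variety $\mathcal V=\{f=0,\ q\ne0\}$ is the graph of a rational function $c_0$ with rational coefficients. So it is irreducible, and its rational points with $q>0$ are Zariski dense. The required conditions are finitely many, homogeneous and Zariski open. It suffices to show that each holds somewhere on $\mathcal V$.

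(i) For $A\subset\{1,\dots,4\}$, the coefficient of $c_i^{5-|A|}\prod_{l\in A}h_l$ in $\sum m_j\xi_j^5$ is a nonzero multiple of $\sum_\epsilon m_{i,\epsilon}\prod_{l\notin A}\epsilon_l$. By the independence of characters,
\begin{equation}\label{depends}
\textstyle\sum m_j\xi_j^5\ \text{ depends on $c_i$ unless $m_{i,\epsilon}=0$ for all $\epsilon$.}
\end{equation}
The $z_j^5$ are linearly independent on $\sum z_j=0$, as one sees from the mixed terms after eliminating $z_1$. So all the $\xi_j^5$ are linearly independent. If $\nu(m)$ vanishes on $\mathcal V$, it is a constant multiple of $f=\nu(\mathbf 1)$, and hence $m\in\Z\mathbf 1$.

(ii) By Lemma \ref{lem:complete} with $m=96$, it is enough to show that the list $(\xi_{i,\epsilon})$ is free for algebraically independent $c,h$. Suppose that $\nu_S=k_S^5$ identically for a nonempty subset $S$. If $S$ involved two indices $i\neq i'$, then by \eqref{depends} $k_S$ would depend on $c_i$ and $c_{i'}$. Then $k_S^5$ would contain $c_i^4c_{i'}$, which $\nu_S$ does not. So $k_S=ec_i+v\cdot h$ for a single $i$, with $e\in\Z$ nonzero by \eqref{depends}. The coefficients of $c_i^5$ and $c_i^3h_l^2$ give $e=e^5$ and $e=e^3v_l^2$. Thus $k_S=\pm\xi_j$ for some $j$, and linear independence gives $|S|=1$.

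(iii) At a generic point of $\mathcal V\cap\{z_2=0\}$ no other form vanishes. So the sum is unbounded on $\mathcal V$.
\end{proof}

We fix this point for the rest of the paper. Constants that depend only on it are called absolute.

\begin{lemma}\label{lem:arith}
Let $Y\ge1$, $k$ and $\nu$ be integers with $|k|,|\nu|\le Y$ and $\nu\equiv k^5\pmod q$. There is $K\in\Z^n$ with
\[
\sum K_j=k,\qquad\sum K_j^5=\nu,\qquad K=Y^5\xi+O(Y^4).
\]
\end{lemma}

\begin{proof}
For $2\le j\le100$ choose multiples $Z_j=Y^5z_j+O(1)$ of $q$, and put $Z_1=k-\sum_{j\ge2}Z_j=Y^5z_1+O(Y)$. Then $(\nu-\sum Z_j^5)/q$ is an integer, equal to $Y^{25}\sum c_i+O(Y^{21})$. Let $\lambda_i=Y^i(Y+1)^{5-i}=Y^5+O(Y^4)$. The integer
\[
W=q^{-1}\Bigl(\nu-\sum Z_j^5\Bigr)-\sum_{i=0}^5Y^5c_i\lambda_i^4
\]
is $O(Y^{24})$. Since $Y$ and $Y+1$ are coprime, we can choose integers $r_0,\dots,r_4\in[0,Y^4)$ successively so that $Y^{4(l+1)}$ divides $W-\sum_{i\le l}r_i\lambda_i^4$ for $l=0,\dots,4$. As $\lambda_5^4=Y^{20}$, we get $W=\sum_{i=0}^5r_i\lambda_i^4$ with an integer $r_5=O(Y^4)$. By \eqref{waring}, the $Z_j$ together with
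\[
K_{i,\epsilon}=\epsilon_1\epsilon_2\epsilon_3\epsilon_4\,(Y^5c_i+r_i+\lambda_i\,\epsilon\cdot h)
\]
have the required properties.
\end{proof}

\section{Nonlinear theory: Absorption}\label{sec:abs}
We now show that a small force can be produced, up to a smaller error, by a function with almost the same support in $y$.

\begin{proposition}\label{prop:abs}
There is an absolute constant $C_*$ with the following property. Let $M\ge M_*:=N(C_*+2)$, let $\mu$ be large in terms of $T$, and let $E$ be compact with $|E_1|\le10$. Let $F\in C^\infty(I;H_0^\infty)$ be supported in $E$, with
\[
\|\partial_y^rF\|_{L^\infty H}\le A_r\,\mu^{r-M}\qquad\text{for all }r\ge0 .
\]
Then there is $w\in C^\infty(I;H_0^\infty)$ supported in $E_d$ such that
\begin{gather}
\|Pw+w\,\partial_xw-F\|_\cY\le C\mu^{-M-2},\qquad\|w\|_\cX\le C\mu^{-2},\label{abs1}\\
\|\partial_x^j\partial_y^rw(0)\|_H\le C_{j,r}\,\mu^{-M/N+C_*(j+1)+r}\qquad\text{for all }j,r\geq0.\label{abs2}
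\end{gather}
The constants depend only on $T$, $M$, the $A_r$ and the indicated indices.
\end{proposition}

\begin{proof}
We use a large absolute integer $Q$, fixed in Step 7, and put
\[
Y=\mu^Q,\qquad X=Y^5 .
\]
In an expression $\mu^C$, the exponent is absolute and independent of $Q$.

\step{1}{Reduction to finitely many frequencies.}
Let $F^{\rm hi}$ be the part of $F$ with $|k|>\mu^{3/2}$. Lemma \ref{lem:local}(c) and \eqref{linear} give $w^{\rm hi}$ supported in $E_d$ with
\[
w^{\rm hi}(0)=0,\qquad\|w^{\rm hi}\|_\cX\lesssim\mu^{-M},\qquad\|Pw^{\rm hi}-F^{\rm hi}\|_\cY\lesssim\mu^{-M-2}.
\]
Fix an integer $n_T$ such that $\vartheta=q/n_T$ satisfies $\pi/\vartheta>T$. For $1\le k\le\mu^{3/2}$, extend $F_k$ by zero to $|t|\le\pi/\vartheta$ and expand
\[
\mu^Me^{ik^5t}F_k(t,y)=\sum_{j\in\Z}f_{k,j}(y)\,e^{-i\gamma j\vartheta t}.
\]
The $f_{k,j}$ are supported in $E$ and are $\cO(1)$. We have
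\[
\langle\sigma+\gamma\eta^2/k\rangle^{-2/5}\lesssim\langle\sigma\rangle^{-2/5}\langle\eta\rangle^{4/5},
\]
and multiplication by a test function of $t$ maps the periodic space $H^{-2/5}$ into $H^{-2/5}(\R)$. By Parseval's identity, the terms of $F$ with $|j|>\mu^7$ therefore have total $\cY$-norm at most
\[
C\mu^{-14/5}\|\langle\partial_y\rangle^{4/5}F\|_{L^2H}\lesssim\mu^{-M-2}.
\]

Let $\mathcal I$ be the set of $\iota=(k,j)$ with $1\le k\le\mu^{3/2}$ and $|j|\le\mu^7$. It suffices to find $w^{\rm lo}$ that satisfies the conclusions with $F$ replaced by
\begin{equation}\label{Flo}
F^{\rm lo}=2\mu^{-M}\operatorname{Re}\sum_{\iota\in\mathcal I}f_\iota(y)\,e^{i(kx-k^5t-\gamma j\vartheta t)}.
\end{equation}
Indeed, $w=w^{\rm lo}+w^{\rm hi}$ then works, by Lemma \ref{lem:bil}.

\step{2}{Choice of the frequencies.}
For $0\le l<n_T$ put
\[
\kappa_l=(2N)^l\,q\lceil\mu^2\rceil,\qquad\eta_l=(l\vartheta\kappa_l)^{1/2}\lesssim\mu .
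\]
For $\iota=(k,j)\in\mathcal I$ write $j=n_Tj'+l$ with $0\le l<n_T$, and set
\[
k_\iota=k-\kappa_l,\qquad\nu_\iota=k^5+\gamma qj'-\kappa_l^5 .
\]
Then $k_\iota\neq0$, $\nu_\iota\equiv k_\iota^5\pmod q$, and $|k_\iota|,|\nu_\iota|\le Y$.

We choose integers $Y_\iota\in[Y,2Y]$ such that
\begin{equation}\label{sidon}
\Bigl|\sum_\iota\nu(m^\iota)Y_\iota^{25}\Bigr|\ge Y^{49/2}
\end{equation}
for every family $m^\iota\in\Z^n$ with $\sum_\iota|m^\iota|\le N$ in which some $\nu(m^\iota)$ is nonzero. To do so, order $\mathcal I$ and choose the $Y_\iota$ one after the other. Each condition is imposed when we reach the last $\iota$ with $\nu(m^\iota)\ne0$. As $\nu(m^\iota)$ is an integer, the condition excludes at most $Y^{1/2}$ values of $Y_\iota$. There are at most $(2n|\mathcal I|+1)^N\le\mu^{9N}$ conditions, so the choice is possible if $Q\ge20N$.

Put $X_\iota=Y_\iota^5$. Lemma \ref{lem:arith} gives $K^\iota\in\Z^n$ with
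\begin{equation}\label{Kiota}
\sum_iK_i^\iota=k_\iota,\qquad\sum_i(K_i^\iota)^5=\nu_\iota,\qquad K^\iota=X_\iota\bigl(\xi+O(Y^{-1})\bigr).
\end{equation}

\step{3}{The coupling constants.}
Fix $\iota$. Put $J=\{1,\dots,n\}$, $K_i=K_i^\iota$ and $K_0=\kappa_l$. We compute $D_S$ and $g_S$ for this list, for $S\subset J\cup\{0\}$ with $2\le|S|\le n$. There are three cases.
\begin{itemize}
\item If $2\le|S\cap J|\le n-2$, the regularity of $\xi$ gives $|D_S|\gtrsim X^5$ and
\[
g_S=X_\iota^{-4}\bigl(g_{S\cap J}(\xi)+O(Y^{-1})\bigr).
\]
\item If $S$ is $\{0,i\}$, $J\setminus\{i\}$ or $(J\cup\{0\})\setminus\{i\}$ with $i\in J$, we call it \emph{exceptional}. By \eqref{Kiota},
\[
D_S=-5k'K_i^4\bigl(1+O(Y^{-1})\bigr),
\]
where $k'=\kappa_l$, $k_\iota$ or $k$ respectively. So $|D_S|\gtrsim X^4$ and $g_S=O(X^{-3})$. A tree contains at most one exceptional set of each kind.
\item If $S=J$, then $D_J=\nu_\iota-k_\iota^5=-5k\kappa_l^4(1+O(\mu^{-1/2}))$, so $|D_J|\ge\mu^8$.
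\end{itemize}

The trees on $J$ that contain $J\setminus\{i\}$ contribute to $\cA(K^\iota)$ the amount
\[
g_{J\setminus\{i\}}\,\cA(K_{J\setminus\{i\}})=\frac{X_\iota^{-4(n-3)}}{5k_\iota X_\iota^3\xi_i^3}\bigl(\cM(\xi)+O(Y^{-1})\bigr).
\]
The trees without an exceptional set contribute $O(X^{8-4n})$. Hence
\begin{equation}\label{soft}
5k_\iota\,\cA(K^\iota)=X_\iota^{9-4n}\Bigl(\cM(\xi)\sum_i\xi_i^{-3}+O(Y^{-1})\Bigr).
\end{equation}
By Lemma \ref{lem:ray}, $|k_\iota\cA(K^\iota)|\gtrsim X^{9-4n}$.

\step{4}{Waves and monomials.}
Let $d'=d/(N+1)$, and let $\chi$ be a cut-off equal to $1$ on $E_{d'/2}$ and supported in $E_{d'}$. Define the following functions of $y$, supported in $E$:
\begin{equation}\label{signal}
v_\iota=\frac{f_\iota\,e^{-i\eta_ly}}{ik},\qquad
s_\iota=-\frac{L_{k_\iota,\nu_\iota}v_\iota}{ik_\iota\,\cA(K^\iota)}=\cO(\mu^CX^{4n-9}).
\end{equation}
We introduce a finite set of \emph{waves} $e$, each with a frequency $k_e$ and an initial amplitude $a_e^0$:
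\begin{itemize}
\item for each $l$, a \emph{tuning wave} with frequency $\kappa_l$ and amplitude $\chi e^{i\eta_ly}$;
\item for each $\iota$, a \emph{group} of $n$ waves with frequencies $K_i^\iota$, and amplitudes $s_\iota$ for $i=1$ and $\chi$ for $i\ge2$;
\item the conjugates of these waves, with opposite frequencies and conjugate amplitudes.
\end{itemize}
A \emph{monomial} is a nonzero family $p=(p_e)$ of nonnegative integers. We put
\[
|p|=\sum p_e,\qquad k_p=\sum p_ek_e,\qquad\nu_p=\sum p_ek_e^5,\qquad D_p=\nu_p-k_p^5 .
\]
The monomial of degree $N$ that consists of the group $\iota$ and its tuning wave $l$ has $(k_p,\nu_p)=(k,k^5+\gamma qj')$. These monomials and their conjugates are called \emph{principal}.

We claim that every other monomial with $|p|\le N$ satisfies
\begin{equation}\label{tri}
k_p=0\quad\text{or}\quad|k_p|\ge\mu^{3/2}\quad\text{or}\quad|D_p|\ge\mu^3 .
\end{equation}
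Let $m^\iota\in\Z^n$ count the waves of the group $\iota$ in $p$, with conjugates counted negatively. If some $m^\iota\notin\{0,\pm\mathbf 1\}$, then Lemma \ref{lem:ray}(i), \eqref{sidon} and \eqref{Kiota} give $|\nu_p|\ge Y^{49/2}-CY^{24}$, which implies \eqref{tri}. If all $m^\iota$ vanish, then $k_p$ is a multiple of $\kappa_0\geq\mu^2$. In the remaining case we may assume, after conjugation, that some $m^\iota=\mathbf 1$. Then $p$ consists of this group and at most one more factor, which must be a tuning wave or its conjugate. As $p$ is not principal, $k_p-k$ is a nonzero multiple of $\kappa_0$. This proves the claim.

\step{5}{The expansion.}
Let $\varepsilon=\mu^{-M/N}$. We look for
\[
w^{\rm lo}=\sum_{|p|\le N}\varepsilon^{|p|}a_p(t,y)\,e^{i(k_px-\nu_pt)},
\]
with $a_p=0$ if $k_p=0$, if $p$ is principal, or if $|p|>N$. Then
\begin{equation}\label{expand}
\begin{gathered}
Pw^{\rm lo}+w^{\rm lo}\partial_xw^{\rm lo}=\sum_{|p|\le2N,\ k_p\neq0}\varepsilon^{|p|}\bigl(L_{k_p,\nu_p}a_p+b_p\bigr)e^{i(k_px-\nu_pt)},\\
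b_p=\frac{ik_p}2\sum_{p'+p''=p}a_{p'}a_{p''}.
\end{gathered}
\end{equation}
Put $\tau_r=\mu^{2+r/N}$. We define the remaining $a_p$ by induction on $r=|p|$, so that $a_p$ belongs to a class $\cO_{\tau_r}$ and is supported in $E_{(r+1)d'}$.

For $r=1$ we use Lemma \ref{lem:local}(b) with zero source and datum $a_e^0$. For $r\ge2$, the source $b_p$ belongs to a class $\cO_{\tau_{r-1}}$ and is supported in $E_{rd'}$. If $|D_p|\ge\tau_r$, we put $a_p=-\mathcal Rb_p$ as in Lemma \ref{lem:local}(a). Each power of $\mathcal N$ then gains at least $\mu^{-1/N}$. If $|D_p|<\tau_r$, then $|k_p|\ge\mu^{3/2}$ by \eqref{tri}, and we use Lemma \ref{lem:local}(b) with source $-b_p$ and zero datum.

The construction respects conjugation, so $w^{\rm lo}$ is real. It has zero $x$-mean and is supported in $E_d$. The sizes of the $a_p$ and $b_p$ are bounded by a power of $\mu$ whose exponent depends only on $Q$. By taking $j_0$ large, we can make $L_{k_p,\nu_p}a_p+b_p$ smaller than any prescribed power of $\mu$, for all non-principal $p$ with $|p|\le N$ and $k_p\neq0$.

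\step{6}{The principal terms.}
Fix $\iota$, and identify the subsets of $J\cup\{0\}$ in Step 3 with monomials. For $i\in J$ the exact solution satisfies $\partial_t\tilde a_i=i\gamma K_i^{-1}\partial_y^2\tilde a_i$. So $a_i$ differs from $a_i^0$ by a relative error $\mu^2X^{-1}$. As $\chi=1$ on $E$,
\begin{equation}\label{prod}
\prod_{i\in J}a_i=s_\iota+\cO(\mu^CX^{4n-10}).
\end{equation}
The function $\chi e^{i\eta_ly-i\gamma l\vartheta t}$ solves $L_{\kappa_l,\kappa_l^5}a=0$ outside $\operatorname{supp}\chi'$. Lemma \ref{lem:local}(b), applied to its difference from the exact solution, gives
\begin{equation}\label{tuning}
a_0=e^{i\eta_ly-i\gamma l\vartheta t}+\cO(\mu^{-\infty})\qquad\text{on }E_{d'/4}.
\end{equation}

By Step 3, every subset $S$ with $2\le|S|\le n$ and $k_S\ne0$ is treated by Lemma \ref{lem:local}(a). Thus
\[
a_S=g_S\sum_{0\le j<j_0}\mathcal N^j\sum_{\{S',S''\}}a_{S'}a_{S''},
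\]
where the last sum runs over the partitions of $S$ into two parts. If $k_S=0$, then $a_S=0$ and $g_S=0$. For $S\ne J$, the operator $\mathcal N$ gains $\mu^3X^{-4}$. We iterate this formula for $S=J$ and $S=J\cup\{0\}$. It expresses $b_S$ as a sum over the trees on $S$, and a tree $\mathcal T$ that does not contain $J$ contributes
\begin{equation}\label{tree}
ik_S\Bigl(\prod_{S'\in\mathcal T}g_{S'}\Bigr)\Bigl(\prod_{i\in S}a_i+\cO(\mu^CX^{4n-13})\Bigr).
\end{equation}

For $S=J$, each product of the $g_{S'}$ is $O(X^{9-4n})$. So \eqref{signal}, \eqref{prod} and \eqref{tree} give
\[
b_J=ik_\iota\cA(K^\iota)s_\iota+\cO(\mu^CX^{-1})=-L_{k_\iota,\nu_\iota}v_\iota+\cO(\mu^CX^{-1}).
\]
Since $\mathcal RL=1-\mathcal N^{j_0}$ and $|D_J|\ge\mu^8$, it follows that $a_J=v_\iota+\cO(\mu^CX^{-1})$, provided $j_0\ge Q$.

For $S=J\cup\{0\}$, the trees that contain $J$ add up to $ik\,a_Ja_0$. Any other tree has $n-1$ members, at most three of them exceptional. Its product of the $g_{S'}$ is $O(X^{7-4n})$, so it contributes $\cO(\mu^CX^{-2})$. With \eqref{signal} and \eqref{tuning} we obtain
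\begin{equation}\label{principal}
b_{J\cup\{0\}}=f_\iota\,e^{-i\gamma l\vartheta t}+\cO(\mu^CX^{-1}).
\end{equation}

\step{7}{Conclusion.}
We have $\varepsilon^N=\mu^{-M}$ and $qj'+l\vartheta=j\vartheta$. By \eqref{principal}, the principal terms of \eqref{expand} add up to \eqref{Flo}, with an error $O(\mu^{-M}\mu^CX^{-1})$ in $L^\infty H$. We fix $Q\ge20N$ so large that this error is $O(\mu^{-M-2})$.

Now the number of monomials of degree at most $2N$, the numbers $|k_p|$, and the sizes of the $a_p$ and $b_p$ are all bounded by absolute powers of $\mu$. So there is an absolute constant $C_*$ for which \eqref{abs2} holds, $\|w^{\rm lo}\|_\cX\lesssim\varepsilon\mu^{C_*}$ by \eqref{linear}, and the terms of \eqref{expand} with $|p|>N$ are $O(\varepsilon^{N+1}\mu^{C_*})$ in $L^\infty H$. For $M\ge M_*$ we have $\varepsilon\mu^{C_*}\le\mu^{-2}$. Finally, we choose $j_0=j_0(M)$ so that the non-principal terms with $|p|\le N$ add up to $O(\mu^{-M-2})$. This proves \eqref{abs1}.
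\end{proof}

\section{Confinement}\label{sec:iter}

\subsection{One layer}
Let $\Pi_\mu$ be the Fourier multiplier in $y$ with symbol $\chi_0(\eta/\mu)$, where $\chi_0\in C_c^\infty(\R)$ is real, even and equal to $1$ on $[-1,1]$.

\begin{lemma}\label{lem:layer}
Let $M\ge M_*+2$ and let $\mu$ be large in terms of $M$ and $T$. Let $E$ be a compact interval, and let $\phi\in H_0^\infty$ be supported in $E$ with $\|\phi\|_H\le\rho_0/2$. Suppose that $u=\cS\phi$ satisfies
\begin{gather}
\|1_{\R\setminus E}\,u\|_{L^\infty H}\le\mu^{-M},\label{tail}\\
\|(1-\Pi_\mu)u\|_{L^\infty H}+\|\partial_y(1-\Pi_\mu)u\|_{L^\infty H}\le\mu^{-M-2}.\label{freq}
\end{gather}
Then there is $\psi\in H_0^\infty$ supported in $E_{5d}\setminus E$ such that
\begin{gather}
\|\partial_x^j\partial_y^r\psi\|_H\le C(M,j,r)\,\mu^{-(M-2)/N+C_*(j+1)+r},\label{psi}\\
\|1_{\R\setminus E_{5d}}\,\cS(\phi+\psi)\|_{L^\infty H}\le\mu^{-M-1/2}.\label{newtail}
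\end{gather}
\end{lemma}

\begin{proof}
The kernel of $\Pi_\mu$ decays rapidly at the scale $1/\mu$, and $\mu d=\mu^{3/4}$. So \eqref{tail} gives
\[
\|1_{\R\setminus E_d}\,\partial_y^r\Pi_\mu u\|_{L^\infty H}\le C(M,r)\mu^{r-M}.
\]
Put $M'=M-5/4$. Since $[P,\theta]=\gamma\partial_x^{-1}(2\theta'\partial_y+\theta'')$, every cut-off $\theta$ that is constant on $E_d$ satisfies
\begin{equation}\label{comm}
\begin{aligned}
\|\partial_y^r[P,\theta]\Pi_\mu u\|_{L^\infty H}&\le C(M,r)\mu^{r-M'},\\
\|[P,\theta](1-\Pi_\mu)u\|_{L^\infty H}&\lesssim\mu^{-M-3/2}.
\end{aligned}
\end{equation}
By Proposition \ref{prop:flow}(iii), it follows that
\begin{equation}\label{outer}
\|\theta u\|_\cX\lesssim\mu^{-M'}\qquad\text{if }\theta=0\text{ on }E_d .
\end{equation}

Choose a cut-off $\chi$ equal to $1$ on $E_{3d}$ and supported in $E_{4d}$. Choose a cut-off $\theta$ that vanishes on $E_d$ and equals $1$ outside $E_{2d}$. By \eqref{comm}, Proposition \ref{prop:abs} applies to $F=-[P,\chi]\Pi_\mu u$, with the exponent $M'$ and the set $\overline{E_{4d}\setminus E_{3d}}$. It gives $w$ supported in $\overline{E_{5d}\setminus E_{2d}}$. The function $U=\chi u+w$ satisfies
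\begin{align*}
PU+U\partial_xU={}&(Pw+w\,\partial_xw-F)+[P,\chi](1-\Pi_\mu)u\\
&+\partial_x(\chi\theta u\cdot w)-\tfrac12\partial_x\bigl(\chi\theta u\cdot(1-\chi)u\bigr).
\end{align*}
By \eqref{abs1}, \eqref{comm}, \eqref{outer} and Lemma \ref{lem:bil}, the right-hand side is $O(\mu^{-M-3/4})$ in $\cY$.

Put $\psi=w(0)$, so that $U(0)=\phi+\psi$. Then \eqref{psi} follows from \eqref{abs2}. For large $\mu$ we have $\|\phi+\psi\|_H\le\rho_0$ and
\[
\|U\|_\cX\le\|u\|_\cX+\|(1-\chi)u\|_\cX+\|w\|_\cX\le c_0 .
\]
Since $U$ vanishes outside $E_{5d}$, Proposition \ref{prop:flow}(ii) gives \eqref{newtail}.
\end{proof}

\subsection{Iteration: Proof of Theorem \ref{thm:main}}
We apply Lemma \ref{lem:layer} infinitely often. Letting $M$ tend slowly to infinity will make the limit smooth.

\step{1}{Parameters.}
For $M\ge M_*+2$ put $\sigma(M)=1/(4M+1)$, and choose an integer $R(M)\ge(2M+9)/\sigma(M)$. Let $s(M)$ be the largest integer with
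\[
(C_*+1)s(M)+C_*+2\le(M-2)/N .
\]
Then $s(M)\to\infty$ as $M\to\infty$, and \eqref{psi} implies
\begin{equation}\label{psi2}
\|\psi\|_{H^{s(M)}}\le C(M)\mu^{-2},\qquad\|\partial_y^r\psi\|_H\le C(M,r)\mu^{r-2}\quad\text{for all }r .
\end{equation}
Fix $M_0$ with $s(M_0)\ge\max(s,3)$. For $M\in M_0+\frac14\mathbb N$ we choose a threshold $\mu^*(M)$ such that, for $\mu\ge\mu^*(M)$, Lemma \ref{lem:layer} applies, $\mu^{\sigma(M)}\ge16$, and
\[
\|\psi\|_H+\|\psi\|_{H^{s(M)}}\le1/\mu .
\]
One more requirement appears in Step 3. It depends on $\phi$ only through an upper bound for $\|\phi\|_{H^{R(M)+3}}$.

\step{2}{Initialization.}
Let $R=R(M_0)+3$. For $\|\phi\|_{H^R}\le1$ we can take $\mu^*(M_0)$ independent of $\phi$. Fix $\mu_0\ge\mu^*(M_0)$ with
\[
10\mu_0^{-1/4}\le\delta,\qquad2/\mu_0\le\min(\delta,\rho_0/4).
\]
Put $\phi_0=\phi$ and $E^0=[a,b]$. By Proposition \ref{prop:flow}, if $\rho\le1$ is small enough, then $\|\phi_0\|_H\le\rho_0/4$ and $(\phi_0,E^0,\mu_0,M_0)$ satisfies \eqref{tail} and \eqref{freq}.

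\step{3}{Induction.}
Suppose that $(\phi_j,E^j,\mu_j,M_j)$ satisfies the hypotheses of Lemma \ref{lem:layer}, with $\mu_j\ge\mu^*(M_j)$. Let $\psi_j$ be given by the lemma, and put
\[
\phi_{j+1}=\phi_j+\psi_j,\qquad E^{j+1}=(E^j)_{5\mu_j^{-1/4}},\qquad\mu_{j+1}=\mu_j^{1+\sigma(M_j)}\ge16\mu_j .
\]
Let $M_{j+1}=M_j+\frac14$ if $\mu_{j+1}\ge\mu^*(M_j+\frac14)$, and $M_{j+1}=M_j$ otherwise. In both cases $\mu_{j+1}\ge\mu^*(M_{j+1})$.

We check the hypotheses at the new stage. First, $\|\phi_{j+1}\|_H\le\rho_0/4+\sum_i\mu_i^{-1}\le\rho_0/2$. Next, \eqref{tail} follows from \eqref{newtail}, because $(1+\sigma(M))(M+\frac14)=M+\frac12$. For \eqref{freq}, write $R_j=R(M_j)$. The exponents $M_i\le M_j$ range over a finite set that depends only on $M_j$. So \eqref{psi2} gives
\[
\|\partial_y^r\phi_{j+1}\|_H\le A\,\mu_j^r\qquad(1\le r\le R_j),
\]
where $A$ depends only on $M_j$ and on a bound for $\|\phi\|_{H^{R_j+3}}$. By Proposition \ref{prop:flow}(i), the left-hand side of \eqref{freq} at the new stage is at most
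\[
C(A,R_j)\,\mu_j^{R_j}\mu_{j+1}^{1-R_j}\le C(A,R_j)\,\mu_{j+1}\,\mu_j^{-2M_j-9}.
\]
Our last requirement is $\mu^*(M_j)\ge C(A,R_j)$. Since $\mu_{j+1}\le\mu_j^2$, the bound is then at most $\mu_{j+1}^{-M_j-3}$, which proves \eqref{freq}.

\step{4}{The limit.}
Since $\mu_j\to\infty$, also $M_j\to\infty$. Hence $\sum\psi_j$ converges in every Sobolev space, and $\phi_j\to\phi_\infty\in H_0^\infty$. We have $\phi_\infty=\phi$ on $\T\times[a,b]$ and $\|\phi_\infty-\phi\|_{H^s}\le\delta$. Every $E^j$ lies in $[a-\delta,b+\delta]$, because $\sum5\mu_j^{-1/4}\le10\mu_0^{-1/4}$.

The smooth solution $u=\cS\phi_\infty$ is the limit of the $\cS\phi_j$ in $C(I;H)$. By \eqref{tail}, it vanishes for $y\notin[a-\delta,b+\delta]$. \qed

\section{Unique continuation results}\label{sec:ucp}
We use Treves' inequality \cite[Chapter 2]{Tr}. If $p$ is a polynomial of degree $m$ in one variable, $\lambda>0$ and $f\in C_c^\infty(\R)$, then
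\begin{equation}\label{treves}
\sum_{j=0}^m\lambda^j\|e^{\lambda x^2}p^{(j)}(-i\partial_x)f\|_{L^2}^2\le C_m\|e^{\lambda x^2}p(-i\partial_x)f\|_{L^2}^2 ,
\end{equation}
where $C_m$ depends only on $m$. Let $\cL=\partial_x^6+\partial_x\partial_t+\gamma\partial_y^2$. Smooth solutions of \eqref{KP5} satisfy
\begin{equation}\label{localform}
\cL u=-u\,\partial_x^2u-(\partial_xu)^2 .
\end{equation}

\subsection{Uniqueness sets: Proof of Theorem \ref{thm:geom}}
The next lemma follows the method of \cite{SS}; see also \cite{Is}.

\begin{lemma}\label{lem:horizontal}
Let $u$ be smooth, periodic in $x$, and locally satisfy $|\cL u|\le C\sum_{j\le2}|\partial_x^ju|$. If $u$ vanishes near $(t_0,x_0,y_0)$, it vanishes near $\{t_0\}\times\T\times\{y_0\}$.
\end{lemma}

\begin{proof}
Write $\|f\|_\lambda=\|e^{\lambda x^2}f\|_{L^2(\R^3)}$. We claim that, for $f\in C_c^\infty(\R^3)$ and $\lambda\ge1$,
\begin{equation}\label{carleman}
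\sum_{j\le2}\|\partial_x^jf\|_\lambda^2+\|\partial_x\partial_yf\|_\lambda^2\lesssim\lambda^{-1}\|\cL f\|_\lambda^2 .
\end{equation}
Take the Fourier transform in $(t,y)$ and apply \eqref{treves} to $p(\zeta)=-\zeta^6-\tau\zeta-\gamma\eta^2$. This gives
\[
\lambda\|p'(-i\partial_x)f\|_\lambda^2+\sum_{j\le4}\lambda^{6-j}\|\partial_x^jf\|_\lambda^2\lesssim\|\cL f\|_\lambda^2 .
\]
Since $p-\zeta p'=5\zeta^6-\gamma\eta^2$, for all complex $\zeta$ we have
\[
|\zeta\eta|^2\le5|\zeta|^8+|\zeta|^6+|p'|^2+\lambda^2|\zeta|^4+\lambda^{-2}|p|^2 .
\]
By Plancherel's identity, the corresponding inequality between squared $L^2$ norms holds with every weight $e^{2sx}$. It then holds with the weight $e^{2\lambda x^2}=c_\lambda\int e^{2sx}e^{-s^2/2\lambda}ds$. This proves \eqref{carleman}.

Translate $(t_0,x_0,y_0)$ to the origin and lift $u$ to $x\in\R$. Suppose that $u=0$ for $|x|\le r$ and $t^2+y^2\le r^2$. On $\{t^2+y^2<r^2\}$, the function $1_{x>0}u$ is smooth and satisfies the same differential inequality. Let $V$ be this function in the variables $(t,x',y)$, where $x'=x+A(t^2+y^2)$ and $Ar^2>10$. The part of its support in $\{x'\le10\}$ is compact, and there
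\[
|\cL V|\lesssim\sum_{j\le2}|\partial_{x'}^jV|+|\partial_{x'}\partial_yV| .
\]
Let $\chi(x')$ equal $1$ for $x'\le8$ and $0$ for $x'\ge9$. Apply \eqref{carleman} to $\chi V$, with the weight centered at $x'=10$. For large $\lambda$ the terms in $\{x'\le8\}$ are absorbed, and we get
\[
\int_{x'<8}e^{2\lambda(x'-10)^2}|V|^2\lesssim e^{8\lambda}.
\]
Letting $\lambda\to\infty$ shows that $V=0$ for $x'<8$. Since $8>2\pi$, the lemma follows.
\end{proof}

Let $u$ be a smooth solution that vanishes on $(0,T)\times\omega$. By \eqref{localform} and Lemma \ref{lem:horizontal}, it vanishes whenever $0<t<T$ and $y$ lies in the projection of $\omega$. If this projection is dense, then $u=0$ by continuity.

If the projection is not dense, it misses an interval $[a-\delta,b+\delta]$ with $a<b$. Theorem \ref{thm:main}, applied to a small $\phi\ne0$, gives a nonzero smooth solution that vanishes on $(0,T)\times\omega$. On $\T^2$ we periodize this solution in $y$. The result is a solution because the translates have disjoint supports.

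For the linear equation, Lemma \ref{lem:horizontal} shows that $u$ vanishes on a horizontal strip for $0<t<T$. Each $u_k$ solves a Schr\"odinger equation with constant coefficients in $(t,y)$, whose only characteristic lines are $t=\text{const}$. By Holmgren's theorem, $u_k=0$. \qed

\subsection{Infinite time: Proof of Proposition \ref{prop:infinite}}
On $\T^2$, Lemma \ref{lem:horizontal} shows that $u$ vanishes on a fixed horizontal strip. Cutting along it and extending by zero reduces the problem to the case of compact support in $\Omega$.

Let $0\ne\theta\in C_c^\infty(0,\infty)$ and $f=\theta(t/r)u$. Take the Fourier transform in $(t,x)$ and apply \eqref{treves} in $y$. This gives $\lambda\|e^{\lambda y^2}f\|_{L^2}\lesssim\|e^{\lambda y^2}\cL f\|_{L^2}$. By \eqref{localform},
\[
\cL f=r^{-1}\theta'(t/r)u_x-\theta(t/r)(uu_{xx}+u_x^2).
\]
The identity $\int_\T u_x^4=-3\int_\T uu_x^2u_{xx}$ yields
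\[
\|uu_{xx}+u_x^2\|_{L^2(\T)}\le4\|u_{xx}\|_{L^\infty}\|u\|_{L^2(\T)}.
\]
So the nonlinear term is absorbed for a fixed large $\lambda$, independent of $r$. The function $u_x$ is bounded, and $\|u(t)\|_{L^2}$ is conserved. We obtain $r^{1/2}\|u(0)\|_{L^2}\le Cr^{-1/2}$, and letting $r\to\infty$ gives $u=0$. \qed

\subsection{Third order: Proof of Proposition \ref{prop:third}}
The equation says that the operators
\[
A=\partial_y-\partial_x^2-v,\qquad B=\partial_t+4\partial_x^3+6v\,\partial_x+3(v_x+\partial_x^{-1}v_y)
\]
commute \cite{Dr}. For $z\in\C$ let $m$ be the $x$-periodic solution of
\[
m_y=m_{xx}+2zm_x+vm,\qquad m=1\ \text{ for }y\le0 .
\]
It is smooth in $(t,x,y)$ and entire in $z$. Since $\operatorname{Re}(-k^2+2ikz)\le(\operatorname{Im}z)^2$, the energy estimate gives
\[
\|m(t,\cdot,W)\|_{L^2(\T)}\le Ce^{W(\operatorname{Im}z)^2}.
\]

The function $\psi=e^{zx+z^2y-4z^3t}m$ satisfies $A\psi=0$. So does $B\psi$, which vanishes for $y\le0$. Hence $B\psi=0$. On $y=W$ this reads $\psi_t+4\psi_{xxx}=0$, so the Fourier coefficients of $m(t,\cdot,W)$ satisfy
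\[
m_k(t,z)=m_k(0,z)\,e^{-4t((z+ik)^3-z^3)}.
\]
Taking $t=\pm T$, we find
\[
\log|m_k(0,re^{i\alpha})|\le r^2\bigl(W\sin^2\alpha-12T|k|\,|\sin2\alpha|\bigr)+O_k(r)\qquad(r\ge1).
\]
The mean of the bracket in $\alpha$ is $W/2-24T|k|/\pi$, which is negative for $k\ne0$. By Jensen's formula, $m_k(0,\cdot)=0$ for $k\neq0$.

Thus $m(0,\cdot,W)$ is the constant $m_0(0,z)$. It has no zeros, by backward uniqueness for the heat equation. By Hadamard's theorem it is the exponential of a polynomial in $z$. For real $z$ the maximum principle gives $m>0$. It also gives $m=1+O(1/|z|)$, because $1-\partial_x^{-1}v/(2z)$ solves the equation up to $O(1/|z|)$. Hence $m_0(0,z)=1$ for all $z$.

Take $t=z=0$ and $\varphi=\log m$. Then $\varphi_y=\varphi_{xx}+\varphi_x^2+v$, and $\varphi=0$ for $y=0$ and $y=W$. Integrating over $\T\times[0,W]$ gives $\varphi_x=0$. So $v(0)$ does not depend on $x$, and it vanishes by \eqref{mean}. By conservation of the $L^2$ norm, $v=0$. \qed

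\section{Concluding remarks and perspectives}\label{sec:final}

\subsection{The role of the dispersion}
The construction rests on the factor $\Theta$ in \eqref{id3}, on which the coupling \eqref{four} does not vanish. The cubic identity
\[
(a+b+c)^3-a^3-b^3-c^3=3(a+b)(b+c)(c+a)
\]
has no such factor. Proposition \ref{prop:third} shows that the analogue of Theorem \ref{thm:main} is in fact false for the third-order KP-II equation. The number $196$ has not been optimized.

\subsection{Open questions}
\leavevmode

\medskip\noindent
\textbf{(i) Large data.} Our expansion needs the outgoing radiation to be very small. We do not know whether every smooth compactly supported datum can be confined.

\medskip\noindent
\textbf{(ii) Infinite time.} Proposition \ref{prop:infinite} leaves open the existence of a solution that is confined for all $t\ge0$ while $\|\partial_x^2u(t)\|_{L^\infty}$ is unbounded.

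\medskip\noindent
\textbf{(iii) The plane.} Periodicity in $x$ is used in an essential way: the product of a wave and its conjugate is annihilated by $\partial_x$. On $\R^2$ this product drives a mean flow. Whether \eqref{KP5} has nonzero decaying solutions supported in a horizontal strip of the plane is not settled here.

\end{document}
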